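# Memoryless Decentralized Control of Formations and Driftless Analytic Systems: Exact Realization on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost when a formation, or any driftless real-analytic system, is controlled in a decentralized way. Each control station applies a smooth function of time and of its own current measurement, without memory or communication. An isotopy of the state space is called realizable if, on every compact set of initial states, such laws can follow it arbitrarily closely and end at exactly the same map. We prove that every isotopy is realizable if and only if the system is controllable, observable and strongly connected, and its closed loops do not all preserve a local volume form. If the state space is $\mathbb R^d$ and only the last condition fails, then the closed loops preserve a volume form or a symplectic form, and every isotopy preserving that form is realizable. The four conditions hold for nondegenerate undirected formations of $N\ge n+2$ agents in $\mathbb R^n$, $n\ge2$, on any connected graph. Each edge may measure its relative position, only its length (modulo congruence), or only its bearing (modulo scale and away from collisions). In the first two cases, one bounded law drives every nondegenerate configuration to a given nondegenerate target.

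## I. Introduction

In undirected formation control, a graph says which agents interact, and one scalar per edge says how strongly. Let $\mathbb G$ be a connected graph on $N$ vertices, and let $V_i$ be the set of neighbors of $i$. The agents $a_1,\dots,a_N\in\mathbb R^n$, $n\ge 2$, obey

$$\dot a_i=\sum_{j\in V_i}u_{ij}\,(a_i-a_j),\qquad u_{ij}=u_{ji}.\tag{1}$$

With full information and $N\ge n+2$, this system is approximately path-controllable on an open dense set. This was shown by Chen and Brockett [2]; see [3] for directed graphs. Chen [1] contrasts it with the decentralized problem, in which $u_{ij}$ may use only $a_i-a_j$, the target and the time. His law decreases a quadratic Lyapunov function, but has a continuum of equilibria on trees, and he proposes annealing as a heuristic remedy. Behind this difficulty lies a basic question. Which collective motions become impossible when each edge is restricted to its own measurement?

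Several lines of work bear on this question. Distance-based laws are usually built on rigid graphs [4], including the oscillating laws of Suttner and Sun [5]. Zhao, Wu and Garcia de Marina [6] treat planar shapes on any connected graph, using internal variables exchanged between neighbors. For linear plants, the role of strong connectivity goes back to Corfmat and Morse [7], and Anderson and Moore [8] showed that time-varying feedback can remove fixed modes. Agrachev and Caponigro [9] proved that a controllable driftless system on a compact manifold generates every diffeomorphism isotopic to the identity, provided that the feedback sees the whole state. Smaller families of vector fields are known to give approximation theorems [10], [11], [12].

We answer the question for all driftless analytic systems, on compact sets of initial states. Under four conditions, which are necessary and sufficient, memoryless decentralized laws realize every isotopy, with no error in the final map (Theorem 1). The fourth condition excludes an invariant volume. When it alone fails and the state space is $\mathbb R^d$, the laws are restricted only by a volume form or a symplectic form (Theorem 2). This obstruction already occurs in (1). If each edge measures its bearing, then $n+1$ agents preserve a volume, whereas $n+2$ or more agents can perform every isotopy of the nondegenerate, collision-free configurations modulo scale (Theorem 9).

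These are existence results. The laws are designed offline from the whole model, and the stations share a clock. The proof uses Cartan's classification of infinite Lie algebras [13], Gromov's idea of inverting an underdetermined differential operator by a differential operator [14], and a Nash–Moser iteration [15], a method also used in [9].

Section II states the main theorems and proves necessity. Section III identifies the Lie algebra of decentralized laws. Section IV decomposes a vector field into modes that the stations can produce, and Section V turns this decomposition into exact realization. Section VI returns to formations.

## II. A Classification of Decentralized Systems

We first say what the stations know and what they are asked to do. We then state the classification.

### A. Information available to the stations

Let $M$ be a connected real-analytic manifold of dimension $d$, with a Riemannian distance. There are finitely many stations. Station $i$ has a finite nonempty set $\mathcal X_i$ of analytic *input fields*, none identically zero. It measures a vector $y_i(x)$ whose components, its *outputs*, form a finite nonempty set $\mathcal H_i$ of nonconstant analytic functions. The closed loop is

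$$\dot x=\sum_i\sum_{X\in\mathcal X_i}k_{i,X}(y_i(x),t)\,X(x).\tag{2}$$

A *law* is a family of $C^\infty$ functions $k_{i,X}(y,t)$, $0\le t\le1$, that are bounded with all their derivatives and vanish to infinite order at $t=0$ and $t=1$. Laws can be concatenated. Since there is no drift, a law can be compressed into an interval of length $T\le1$ without changing its paths. This multiplies its $C^r$ norm by at most $T^{-r-1}$.

An *isotopy* is a smooth family of diffeomorphisms $\Psi_t$ of $M$, $0\le t\le 1$, with $\Psi_0=\mathrm{id}$. It is **realizable** if, for every compact $K\subset M$ and every $\epsilon>0$, there is a law whose flow $\varphi_t$ exists on $K$ and satisfies

$$\varphi_1(x)=\Psi_1(x),\qquad \operatorname{dist}(\varphi_t(x),\Psi_t(x))<\epsilon\qquad(x\in K,\ 0\le t\le1).$$

### B. The four conditions

Let $\mathcal O_i$ be the span of the functions $X_1\cdots X_kh$, where $k\ge0$, $h\in\mathcal H_i$, and the $X_j$ are input fields of any stations. Put $\mathcal O=\sum_i\mathcal O_i$. Draw an arrow $j\to i$ if $Xf\not\equiv0$ for some $X\in\mathcal X_j$ and $f\in\mathcal O_i$.

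- **(C1) Controllability.** The Lie algebra generated by the input fields spans every tangent space.
- **(C2) Observability.** The functions in $\mathcal O$ separate the points of $M$.
- **(C3) Connectivity.** The directed graph of stations is strongly connected.
- **(C4) Compressibility.** Either $Xh\not\equiv0$ for some input $X$ and output $h$ of the same station, or there is no nonempty open set on which all input fields preserve a common smooth volume form.

**Theorem 1.** *Every isotopy of $M$ is realizable if and only if (C1)–(C4) hold.*

**Theorem 2.** *Let $M=\mathbb R^d$. Suppose that (C1)–(C3) hold and (C4) fails. Then there is an analytic form $\omega$ on $M$, either a volume form or a symplectic form, such that the flow of every law preserves $\omega$, and every isotopy preserving $\omega$ is realizable.*

*Remark I.* Suppose that a smooth centralized feedback has solutions on $[0,1]$ from a compact set. After a cutoff, its flow on that set is the restriction of an isotopy. Under (C1)–(C4), its transition map on that set is therefore exactly that of a decentralized law.

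**Examples.** Both cases of Theorem 2 occur. On $\mathbb R^3$, the stations with input $\partial_i$ and output $x_{i+1}$, indexed cyclically, give the volume case. On a symplectic vector space, take a basis of linear outputs whose nonzero Poisson brackets form a connected graph. Giving each station the Hamiltonian field of its output yields the symplectic case.

### C. Necessity of the conditions

We use the orbit theorem, its analytic form due to Nagano, and Chow's theorem, all as in [16].

*Proof of necessity in Theorem 1.* Suppose that every isotopy is realizable. Then any two points are joined by a trajectory, so $M$ is a single orbit. The tangent space to an orbit of analytic fields is spanned by their Lie algebra. This gives (C1).

Let $I$ be a nonempty set of stations that receives no arrow from outside, and put

$$\Sigma=\{(x,x'):f(x)=f(x')\text{ for all }f\in\mathcal O_i,\ i\in I\}.$$

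By analyticity, $\Sigma$ is invariant under the fields $(X,X)$ for inputs $X$ belonging to $I$. It is also invariant under $(X,0)$ and $(0,X)$ for all other inputs. Thus $\Sigma$ is a union of orbits of these fields, and every smooth time-dependent combination of them preserves it. Along $\Sigma$, two copies of (2) coincide with such a combination, because the stations in $I$ apply equal controls to both copies. Hence every closed loop preserves $\Sigma$.

If $(x,x')\in\Sigma$ and $x\ne x'$, some isotopy fixes $x'$ and moves $x$ so as to change an output in $I$. That isotopy is not realizable. So $\Sigma$ is the diagonal. Taking $I$ to be all stations gives (C2). If (C3) failed, we could choose $I$ proper, and $\Sigma$ would contain $(x,e^{tX}x)$ for an input $X$ outside $I$. This is a contradiction.

Finally, if (C4) fails, every field (2) preserves a fixed volume form on some open set. An isotopy that shrinks a small ball in that set is then not realizable. ∎

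## III. The Lie Algebra of Decentralized Laws

From here to the end of Section V, we assume (C1)–(C3). Let $\mathfrak L$ be the real Lie algebra generated by the fields

$$h^jX,\qquad j\ge0,\quad h\in\mathcal H_i,\quad X\in\mathcal X_i.\tag{3}$$

By a *bracket* we mean a generator (3) or an iterated Lie bracket of generators. The brackets span $\mathfrak L$. In this section we determine $J^k_x\mathfrak L$, the space of $k$-jets at $x$ of elements of $\mathfrak L$.

**Lemma 3.** *Local flows of input fields carry the spaces $J^k_x\mathfrak L$ onto one another, and their dimension does not depend on $x$. The differentials of $\mathcal O$ span every cotangent space.*

*Proof.* Let $X$ be an input field and $Y\in\mathfrak L$. The $k$-jet at $x$ of $(e^{tX})^*Y$ is analytic in $t$. Its derivatives at $t=0$ are the jets of $\operatorname{ad}_X^jY$, so it stays in $J^k_x\mathfrak L$. By (C1) and Chow's theorem, the dimension is constant.

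The same argument shows that the span of $d\mathcal O$ has constant dimension. If this dimension were less than $d$, all functions in $\mathcal O$ would be constant on a submanifold of positive dimension, contrary to (C2). ∎

We use the following form of the classification of infinite Lie algebras.

**Cartan's theorem** [13]. *Let $\mathfrak A$ be a closed, infinite-dimensional Lie algebra of formal vector fields on $\mathbb C^d$. Suppose that its values at $0$ span $\mathbb C^d$, and that the linear parts of its elements vanishing at $0$ act irreducibly. Then either $\mathfrak A$ contains all formal vector fields, or it equals $\{Y:L_Y\omega=0\}$ or $\{Y:L_Y\omega\in\mathbb C\omega\}$ for a formal volume or symplectic form $\omega$.*

**Proposition 4.** *If (C4) holds, then $J^k_x\mathfrak L$ contains all $k$-jets, for every $x$ and $k$. Otherwise, near every point there is an analytic volume or symplectic form $\omega$ such that the spaces $J^k_x\mathfrak L$ consist exactly of the jets of fields preserving $\omega$. This form is unique up to a constant factor.*

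*Proof.* Fix $x$, and let $\mathfrak A$ be the closure of the complexified Taylor series of $\mathfrak L$ at $x$. Its values span by (C1). It is infinite-dimensional because the fields $h^jX$, $j\ge0$, are linearly independent.

*Irreducibility.* Let $S\ne0$ be a complex subspace invariant under the linear parts in Cartan's theorem. Let $\mathcal Z_i$ be the span of the fields $\operatorname{ad}_{X_1}\cdots\operatorname{ad}_{X_k}X$, with $k\ge0$, $X\in\mathcal X_i$ and arbitrary inputs $X_j$. We claim that

$$d\mathcal O_i(S)\ne0\quad\Longrightarrow\quad\mathcal Z_i(x)\subset S.\tag{4}$$

Let $g$ be a composition of input flows with small times $t_1,\dots,t_k$. Take $h\in\mathcal H_i$ and $X\in\mathcal X_i$. The field $g^*((h-h(g(x)))X)$ vanishes at $x$, and its jets lie in those of $\mathfrak L$ by Lemma 3. Its linear part is

$$w\mapsto d(h\circ g)(w)\;g^*X(x).$$

Thus, for every choice of times, either $d(h\circ g)|_S=0$ or $g^*X(x)\in S$. Both are analytic conditions on the times, so one of them holds identically. Now list the flows so as to include any two prescribed words of input fields, and differentiate at zero times. This proves (4).

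Next suppose that $\mathcal Z_j(x)\subset S$ and $j\to i$. Choose $X\in\mathcal X_j$ and $f\in\mathcal O_i$ with $Xf\not\equiv0$. By (C1) and analyticity, some iterated derivative of $Xf$ along input fields is nonzero at $x$. The identity $X'(Zf)=[X',Z]f+Z(X'f)$ writes this derivative as a sum of terms $Zf'$, with $Z\in\mathcal Z_j$ and $f'\in\mathcal O_i$. Hence $d\mathcal O_i(S)\ne0$, and $\mathcal Z_i(x)\subset S$.

By Lemma 3, the hypothesis of (4) holds for at least one station. By (C3), its conclusion then holds for all stations. By (C1), $S$ is the whole space.

*The alternatives.* Suppose that $\mathfrak A$ is not the algebra of all formal fields. By Cartan's theorem, its elements have constant divergence with respect to a formal volume, namely $\omega$ or its top power. Let $h$ and $X$ belong to one station, and put $\tilde h=h-h(x)$. Then

$$\operatorname{div}(\tilde h^jX)=\tilde h^{j-1}\,(jXh+\tilde h\operatorname{div}X).$$

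For $j=2,3$ this vanishes at $x$, and therefore identically. It follows that $Xh=0$ and $\operatorname{div}X=0$. All generators then have zero divergence, so $\mathfrak A=\{Y:L_Y\omega=0\}$.

Choose a local frame $Y_1,\dots,Y_d$ in $\mathfrak L$. The equations $L_{Y_j}\omega=0$ can be written as $\partial_j\omega=\Gamma_j\omega$ with analytic matrices $\Gamma_j$. Integration along rays shows that a formal solution converges and is determined by its value at $x$. That value is unique up to a scalar, being a top form or an invariant two-form of the symplectic Lie algebra. We may therefore take $\omega$ real and analytic, and (C4) fails. The description of the jets extends to nearby points by the equality of dimensions in Lemma 3.

Conversely, if (C4) fails, then at some point every element of $\mathfrak L$ vanishing there has traceless linear part. By Lemma 3, $J^1_x\mathfrak L$ is then a proper subspace for every $x$. ∎

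We now treat the two theorems together. In Theorem 1, put $\omega=0$. In Theorem 2, the local forms glue to a global form $\omega$, because $\mathbb R^d$ is simply connected. An area form is regarded as symplectic.

Call a field or a map *admissible* if it preserves $\omega$. Every field (2) is admissible, since its $1$-jets lie in those of $\mathfrak L$. A *flat chart* is an analytic chart in which $\omega$ has constant coefficients. Such charts exist around every point, by Darboux's theorem in the symplectic case and by one integration in the volume case. It remains to realize every admissible isotopy.

## IV. Decomposition into Modes

Proposition 4 concerns one point at a time. Here we construct fields that oscillate in all state variables at once, using brackets whose length does not grow with the frequency. We then expand any admissible field in them.

Fix a compact domain $B\subset M$ with smooth boundary, and take it to be a ball if $\omega\ne0$. Let $U\supset B$ be connected, open and relatively compact. We write $\|\cdot\|_j$ for the $C^j$ norm on $B$ or $U$, and $\langle\xi\rangle=1+|\xi|$. The integer $b\ge1$ will be enlarged finitely many times. It depends only on the system and on these sets.

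### A. Construction of the modes

By Lemma 3, (C2) and compactness, finitely many functions of the form $X_1\cdots X_kh$ give an injective immersion $H:\overline U\to\mathbb R^D$. In each component, replace every derivation $X$ by the difference quotient

$$\frac{(e^{sX})^*-1}{s}=\int_0^1(e^{tsX})^*X\,dt.$$

The resulting map $H^s$ is analytic in $(s,x)$ near $\{0\}\times\overline U$, and $H^0=H$. Expanding the differences gives, for $\xi\in\mathbb R^D$,

$$\xi\cdot H^s=\sum_{\nu=1}^J\lambda_\nu\,h_\nu\circ g_\nu .$$

Here $h_\nu$ is an output, $g_\nu$ is a fixed composition of time-$s$ input flows, and $\lambda_\nu$ has the form $\pm s^{-k}\xi_j$.

Let $X_\nu$ be an input of the station that measures $h_\nu$. For brackets $Y_\nu$ to be chosen, put

$$A_\nu=g_\nu^*\big(e^{\mathrm i\lambda_\nu h_\nu}X_\nu\big),\qquad Q_1=A_1,\qquad Q_{\nu+1}=[[Y_\nu,Q_\nu],A_{\nu+1}].$$

The exponentials multiply, so

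$$Q_J=e^{\mathrm i\xi\cdot H^s}V^s(x,\xi).$$

The amplitude $V^s$ is a polynomial in $\mathrm i\xi$. Its coefficients are real analytic vector fields with at most a pole at $s=0$. At $\xi=0$ there is no pole.

**Lemma 5.** *The brackets $Y_\nu$ can be chosen so that $V^0(\cdot,0)\not\equiv0$.*

*Proof.* At $\xi=0$ and $s=0$ we have $A_\nu=X_\nu$. It suffices to show that for nonzero $Q,X\in\mathfrak L$, some bracket $Y$ has $[[Y,Q],X]\not\equiv0$.

Center a flat chart at a point where $Q$ and $X$ are both nonzero, and choose a linear function $\ell$ that annihilates neither value. There is a constant vector $v\ne0$ for which $\ell^2v$ is admissible. Indeed, take any $v$ if $\omega=0$, any $v\in\ker\ell$ in the volume case, and the Hamiltonian field of $\ell$ in the symplectic case. By Proposition 4, some $Y\in\mathfrak L$ has the same $2$-jet as $\ell^2v$. At the center, $[[Y,Q],X]=2\ell(Q)\ell(X)v\ne0$. By linearity, some bracket also gives a nonzero result. ∎

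Write $V^s=s^m(V+O(s))$, with $V\not\equiv0$. By Lemma 5, $m\le0$. Expand $V=\sum_\alpha(\mathrm i\xi)^\alpha V_\alpha$, and define

$$\mathcal VF=\sum_\alpha\big((\partial^\alpha F)\circ H\big)V_\alpha,\qquad F\in C^\infty(\mathbb R^D).$$

For $e_\xi(y)=e^{\mathrm i\xi\cdot y}$ we have $\mathcal Ve_\xi=\lim_{s\to0}s^{-m}Q_J$, which is admissible. The jets of exponentials span all jets, so $\mathcal VF$ is admissible for every $F$.

A **mode** of frequency $\xi$ is the real or imaginary part of

$$\operatorname{ad}_{Y'_1}\cdots\operatorname{ad}_{Y'_k}\mathcal Ve_\xi,\tag{5}$$

where $k\ge0$ and the $Y'_j$ are brackets. Its *type* consists of this list and the choice of real or imaginary part.

### B. The linear problem

**Proposition 6.** *There are finitely many types and a lattice of frequencies with the following property. Denote the corresponding modes by $Z_\mu$ and their frequencies by $\xi_\mu$. For every smooth vector field $R$ on $B$, there are real numbers $\delta_\mu$ such that, on $B$,*

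$$\Big\|R-\sum_\mu\delta_\mu Z_\mu\Big\|_0\le C\|L_R\omega\|_0,\tag{6}$$

*and*

$$|\delta_\mu|\le C_j\langle\xi_\mu\rangle^{b-j}\|R\|_j\quad(j\ge b),\qquad \|Z_\mu\|_j\le C_j\langle\xi_\mu\rangle^{j+b}\quad(j\ge0).\tag{7}$$

*Proof.* The first three steps concern germs at a point $x\in B$, in a flat chart.

*Step 1: a space of operators.* Near $H(x)$, choose analytic coordinates $(y,z)$ on $\mathbb R^D$ in which $H(U)$ is $\{z=0\}$ and $y\circ H$ is the chart. For a multi-index $\gamma$, put

$$\mathcal Ef=f(y)\,z^\gamma\chi(z),$$

where $\chi$ has small support and equals $1$ near $0$. Then $\mathcal D=\mathcal V\mathcal E$ is a differential operator with analytic coefficients, from functions to admissible fields. The germ of $\mathcal V$ at $x$ is nonzero by analyticity, and the functions $f(y)z^\gamma$ span all jets. We can therefore choose $\gamma$ so that $\mathcal D\neq0$.

Let $\mathcal N$ consist of the finite sums of operators

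$$\operatorname{ad}_{Y'_1}\cdots\operatorname{ad}_{Y'_k}\circ\mathcal D\circ\mathcal T,\tag{8}$$

where the $Y'_j$ are brackets and $\mathcal T$ is a scalar differential operator with smooth coefficients. This space is closed under $\operatorname{ad}\mathfrak L$ on the left and under scalar differential operators on the right.

*Step 2: $\mathcal N$ is closed under $\operatorname{ad}_Y$ for every smooth admissible $Y$.* Let $\mathcal A\in\mathcal N$, and write

$$\operatorname{ad}_Y(\mathcal Af)=\sum_\alpha\partial^\alpha\big(f\,c_\alpha(Y)\big).$$

For some fixed $k$, the vector $c_\alpha(Y)$ at each point is a linear function of the jet $j^kY$ at that point. By Proposition 4 and Lemma 3, we have $j^kY=\sum_l\psi_l\,j^kY_l$ near $x$, with $Y_l\in\mathfrak L$ and smooth functions $\psi_l$. Hence $c_\alpha(Y)=\sum_l\psi_lc_\alpha(Y_l)$, which says that

$$\operatorname{ad}_Y\circ\mathcal A=\sum_l\operatorname{ad}_{Y_l}\circ\mathcal A\circ\psi_l\in\mathcal N.$$

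*Step 3: $\mathcal N$ contains the elementary operators.* For constant vectors $v,w$, these are

$$f\mapsto fv,\qquad \mathcal P_{wv}f=(\partial_wf)v-(\partial_vf)w,\qquad f\mapsto\operatorname{ham}(\partial_vf),$$

when $\omega$ is zero, a volume form with $d\ge3$, or a symplectic form, respectively. Here $\operatorname{ham}$ denotes the Hamiltonian field.

Choose a linear function $\ell$ for which the scalar operator $\mathcal T_0f=(\mathcal Df)\ell$ is nonzero. This excludes only a proper subspace of linear functions. Let $\phi$ be a smooth function and $Z$ an admissible field. For the admissible fields $G,G'$ in the table, $[G,[Z,G']]$ is a polynomial of degree at most two in the real parameter $\lambda$.

| $\omega$ | vectors | $G$ | $G'$ | coefficient of $\lambda^2$ |
|---|---|---|---|---|
| zero | $\ell(v)=1$ | $\phi e^{\lambda\ell}v$ | $e^{-\lambda\ell}v$ | $2\phi\,(Z\ell)\,v$ |
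| volume | $\ell(u)=1$, $\ell(v)=\ell(w)=0$ | $\mathcal P_{uw}(\phi e^{\lambda\ell})$ | $e^{-\lambda\ell}v$ | $-\mathcal P_{wv}(\phi\,Z\ell)$ |
| symplectic | $v=\operatorname{ham}\ell$ | $\operatorname{ham}(\phi e^{\lambda\ell})$ | $\operatorname{ham}(e^{-\lambda\ell})$ | $-\operatorname{ham}\partial_v(\phi\,Z\ell)$ |

The first two rows use $[Z,e^{-\lambda\ell}v]=-e^{-\lambda\ell}(\lambda(Z\ell)v+\partial_vZ)$. The second also uses $[Y,Y']^j=\sum_i\partial_i(Y^iY'^j-Y'^iY^j)$ for divergence-free fields. The third uses $[Z,\operatorname{ham}f]=\operatorname{ham}(Zf)$ twice, together with $(\operatorname{ham}\phi)\ell=-\partial_v\phi$.

Take $Z=\mathcal Df$ and extract the coefficient by a second difference in $\lambda$. By Step 2, the elementary operator $\mathcal P$ in the last column satisfies

$$\mathcal P\circ\phi\circ\mathcal T_0\circ\psi\in\mathcal N\qquad\text{for all smooth }\phi,\psi.$$

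Repeated commutators with coordinate functions reduce $\mathcal T_0$ to multiplication by an analytic function $c\not\equiv0$, a multiple of one of its leading coefficients. Thus $\mathcal P\circ c\in\mathcal N$. Constant fields are admissible, and

$$\operatorname{ad}_{\partial_j}\circ\mathcal P\circ c-\mathcal P\circ c\circ\partial_j=\mathcal P\circ(\partial_jc).$$

Some derivative of $c$ is nonzero at $x$. Composing on the right with its reciprocal gives $\mathcal P\in\mathcal N$. As $\ell$ varies, the permitted vectors $v$, or bivectors $w\wedge v$, span the whole space. So $\mathcal N$ contains every elementary operator.

*Step 4: patching.* Cover $B$ by finitely many small charts on which a basis of the elementary operators is represented by sums (8).

If $\omega=0$, put $R'=R$. Otherwise let $\mathcal K$ be the Poincaré homotopy operator of the ball $B$, which is bounded in every $C^j$ norm. Put $\sigma=\mathcal K(\iota_R\omega)$, and define $R'$ by $\iota_{R'}\omega=d\sigma$. Then $\iota_{R-R'}\omega=\mathcal K(L_R\omega)$, so $\|R-R'\|_0\le C\|L_R\omega\|_0$. In the symplectic case, $\sigma$ is a function. Applying $\mathcal K$ to $\sigma\omega^{d/2}$ writes it as the divergence of a vector field $Y$.

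In the three respective cases, extend $R$, $\sigma$ or $Y$ beyond $B$ by a linear extension operator bounded in every $C^j$. Split the extension by a partition of unity, and take components in the charts. On $B$, this writes $R'$ as a finite sum of elementary operators applied to functions supported in the charts. By Step 3,

$$R'=\sum\operatorname{ad}_{Y'_1}\cdots\operatorname{ad}_{Y'_k}\mathcal VF\qquad\text{on }B.$$

The sum is finite and the lists of brackets do not depend on $R$. Each $F$ is supported in a fixed bounded set and satisfies $\|F\|_j\le C_j\|R\|_{j+b}$.

Expand each $F$ in a Fourier series on a large cube containing its support and $H(\overline U)$. This gives (6) and the first bound in (7). The second bound follows from (5). ∎

## V. From Modes to Exact Realization

We first produce a small multiple of one mode by a small law. We then cancel the remaining error by iteration.

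Embed $M$ smoothly in a Euclidean space, using the identity if $\omega\neq0$, so that maps into $M$ can be subtracted. Constants in this section may depend on the integer $r$ below, but $b$ and $D$ do not.

### A. One mode

**Lemma 7.** *For each $r\ge1$ there is $\theta\in(0,1)$ with the following property. If $0<|\delta|\le\theta\langle\xi_\mu\rangle^{-1/\theta}$, then there is a law of $C^r$ norm at most $|\delta|^\theta$ whose time-one map $W$ satisfies, on $U$,*

$$\|W-\mathrm{id}-\delta Z_\mu\|_j\le C_j|\delta|^{1+\theta}\langle\xi_\mu\rangle^j\qquad\text{for all }j\ge0.\tag{9}$$

*Proof.* There are finitely many types, so we may fix one. Write $\xi=\xi_\mu$. Let $Z^s$ be the field obtained from $Z_\mu$ by replacing $\mathcal Ve_\xi$ in (5) with $s^{-m}Q_J$. Since $H^s$ and $s^{-m}V^s$ are analytic at $s=0$, we may enlarge $b$ so that

$$\|Z^s-Z_\mu\|_j\le C_j\,s\,\langle\xi\rangle^{j+b}.\tag{10}$$

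The field $s^mZ^s$ is a fixed homogeneous Lie polynomial, of some degree $\rho$, in finitely many real fields that we call *letters*. These are generators (3) and the real and imaginary parts of the $A_\nu$. We also take $b$ so large that $|\lambda_\nu|\le s^{-b}$ whenever $\langle\xi\rangle\le1/s$. Each letter then has $C^j$ norm at most $C_js^{-bj}$ near $\overline U$. Set

$$\eta=\frac1{\rho(br+1)},\qquad s=|\delta|^\eta,\qquad \tau=(|\delta|s^{-m})^{1/\rho}\le s^{br+1}.$$

We require $\theta\le\eta/(2b+2)$. In particular, $\langle\xi\rangle\le|\delta|^{-\theta}\le1/s$.

A free nilpotent Lie group is generated by the one-parameter subgroups of its generators. Hence, for every $I$, there is a finite composition $W_I$ of flows $e^{c\tau A}$, with letters $A$ and fixed numbers $c$, whose expansion in $\tau$ agrees through order $I$ with that of

$$\exp(\pm\tau^\rho s^mZ^s)=\exp(\delta Z^s).$$

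Dilate local coordinates by $s^{-b}$. Each field $\tau A$ becomes $\tau s^{-b}$ times a field bounded in every $C^j$, and $\tau s^{-b}\le s$. Taylor's formula, transferred back to the original coordinates, gives for small $s$

$$\|W_I-\exp(\delta Z^s)\|_j\le C_{I,j}\,s^{I-bj}.$$

Now let $I=I(s)$ tend to infinity as $s\to0$. Let it do so slowly enough that this estimate applies, and that the number of factors, the numbers $|c|$ and the constants $C_{I,j}$ for $j\le I$ are all at most $\log(1/s)$. Put $W=W_{I(s)}$. Then $\|W-\exp(\delta Z^s)\|_j\le C_j\delta^2$ for every fixed $j$. A dilation by $\langle\xi\rangle$ similarly gives

$$\|\exp(\delta Z^s)-\mathrm{id}-\delta Z^s\|_j\le C_j\delta^2\langle\xi\rangle^{j+2b+1}.$$

Together with (10), these bounds prove (9).

Each factor of $W$ has the form $g^{-1}\circ\exp(c\tau\phi(h)X)\circ g$. Here $h$ and $X$ belong to one station, and $g$ is the identity or one of the $g_\nu$. The function $\phi$ is a sine or cosine of frequency at most $s^{-b}$, or a fixed power, which we cut off outside a bounded interval. Run these flows in consecutive equal time slots, with a fixed smooth bump as the time profile. This is a law of $C^r$ norm at most

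$$C\,(\log(1/s))^{r+2}\,(s+\tau s^{-br})\le 2Cs\,(\log(1/s))^{r+2}.$$

For sufficiently small $\theta$, the condition $|\delta|\le\theta$ makes this at most $|\delta|^{\eta/2}\le|\delta|^\theta$. ∎

### B. The iteration

**Lemma 8.** *For each $r\ge1$ and $\epsilon>0$, the inclusion of $B$ has a $C^\infty$ neighborhood $\mathcal U_{r,\epsilon}$ with the following property. Let $\Theta:B\to M$ be an admissible map in $\mathcal U_{r,\epsilon}$, and let $\mathcal U'$ be any $C^\infty$ neighborhood of the inclusion. Then some law of $C^r$ norm at most $\epsilon$ has a time-one map $W$ with $W\circ\Theta\in\mathcal U'$.*

*Proof.* Take $\theta$ from Lemma 7, and put $\beta=2(D+b+1)$.

*One step.* Write $\Theta=\mathrm{id}+R$. Suppose that $\|R\|_b\le\Lambda^{1-a}$, where first $a$ and then $\Lambda$ are large. Let $R^\top$ be the part of $R$ tangent to $M$. Since $\Theta$ takes values in $M$ and preserves $\omega$,

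$$\|R-R^\top\|_0+\|L_{R^\top}\omega\|_0\le C\|R\|_1^2.\tag{11}$$

Apply Proposition 6 to $R^\top$. There are $O(\Lambda^D)$ modes with $\langle\xi_\mu\rangle\le\Lambda$. For each of them with $\delta_\mu\ne0$, apply Lemma 7 with $\delta=-\delta_\mu$, which is permitted when $a>1+1/\theta$. Write the resulting map as $\mathrm{id}+w_\mu$. By (7) and (9),

$$\|w_\mu\|_j\le C_j|\delta_\mu|\langle\xi_\mu\rangle^{j+b}.\tag{12}$$

Compose these maps successively with $\Theta$, and call the result $\mathrm{id}+R_+$. It is admissible. For large $a$, the concatenated law has $C^r$ norm at most

$$C\Lambda^{D(r+1)}\|R\|_b^\theta\le1/\Lambda.\tag{13}$$

We claim that, for $j>\beta$,

$$\|R_+\|_j\le C_j\Lambda^\beta\|R\|_j,\tag{14}$$

$$\|R_+\|_0\le C\Lambda^\beta\|R\|_b^{1+\theta}+C_j\Lambda^{\beta-j}\|R\|_j.\tag{15}$$

Each composition replaces a partial remainder $v$ by $v+w_\mu\circ(\mathrm{id}+v)$. For $j\ge1$ and small $\|v\|_1$, the chain rule and interpolation give the standard estimate

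$$\|w\circ(\mathrm{id}+v)\|_j\le C_j\big(\|w\|_j+\|w\|_1\|v\|_j\big).$$

The sum $\sum_\mu\|w_\mu\|_1\le C\Lambda^{\beta/2}\|R\|_b$ is small. The discrete Gronwall inequality therefore bounds every partial remainder by

$$\|v\|_j\le C_j\Big(\|R\|_j+\sum_\mu\|w_\mu\|_j\Big).$$

The case $j=1$ shows that $\|v\|_1$ does stay small. With (7) and (12), the general case gives (14).

For (15), replace every $w_\mu\circ(\mathrm{id}+v)$ by $w_\mu$. The total error is at most $C\Lambda^\beta\|R\|_b^2$. Replacing $w_\mu$ by $-\delta_\mu Z_\mu$ costs a further $C\Lambda^D\|R\|_b^{1+\theta}$, by (9). The omitted frequencies contribute at most $C_j\Lambda^{\beta-j}\|R\|_j$, by (7). What remains is $R-\sum\delta_\mu Z_\mu$, which is bounded by (6) and (11).

*Repeating the step.* Put

$$\kappa=1+\theta/2,\qquad c=\frac{\beta+1}{\kappa-1},\qquad\Lambda_{k+1}=\Lambda_k^\kappa.$$

Choose $a$ large enough for the preceding step, and so that $a\theta/2>\beta+2$. Then choose an integer $j_0>\max\{(a+c)b,\ \beta+c+a\kappa\}$, and finally a large $\Lambda_0$. We show that the bounds

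$$\|R_k\|_0\le\Lambda_k^{-a},\qquad\|R_k\|_{j_0}\le\Lambda_k^c\tag{16}$$

pass from $k$ to $k+1$. Interpolation gives

$$\|R_k\|_b\le C\Lambda_k^{-a+(a+c)b/j_0}\le\Lambda_k^{1-a},$$

so the step applies with $\Lambda=\Lambda_k$. By (14), $\|R_{k+1}\|_{j_0}\le C\Lambda_k^{\beta+c}\le\Lambda_{k+1}^c$. By (15),

$$\|R_{k+1}\|_0\le C\Lambda_k^{\beta+(1-a)(1+\theta)}+C\Lambda_k^{\beta+c-j_0}\le\Lambda_{k+1}^{-a}.$$

Define $\mathcal U_{r,\epsilon}$ by (16) with $k=0$.

For any $j>\beta$, (14) shows that one step multiplies $\Lambda_k^{-c}\|R_k\|_j$ by at most $C_j/\Lambda_k$. This quantity is thus bounded in $k$. Since $c$ does not depend on $j$, interpolation with the first bound in (16) gives $R_k\to0$ in every $C^j$. After finitely many steps we reach $\mathcal U'$.

Run step $k$ in a time slot of length $2^{-k-1}$. By (13), the resulting law has $C^r$ norm at most $\sup_k2^{(k+1)(r+1)}/\Lambda_k$. This is at most $\epsilon$ when $\Lambda_0$ is large. ∎

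### C. Completion of the proofs

*Proof of sufficiency in Theorem 1, and proof of Theorem 2.* Fix a small $\epsilon>0$. Let $\mathcal U_r$ be the neighborhood given by Lemma 8 for order $r$ and tolerance $\epsilon2^{-r(r+2)}$.

Start with an admissible $\Theta\in\mathcal U_1$. At stage $r=1,2,\dots$, use Lemma 8 to move the current map into $\mathcal U_{r+1}$ and to within uniform distance $2^{-r}$ of the inclusion. Run this stage on $[1-2^{1-r},1-2^{-r}]$. After compression, its $C^r$ norm is at most $\epsilon2^{-r}$.

Every derivative of the concatenated feedback tends uniformly to zero as $t\to1$. The concatenation is therefore a law, with sup norm at most $\epsilon$. Its trajectories from $\Theta(B)$ have length $O(\epsilon)$, and its time-one map satisfies

$$W\circ\Theta=\mathrm{id}\quad\text{on }B.\tag{17}$$

Now let $\Psi_t$ be an admissible isotopy and $K$ a compact set. Choose $B$ to contain every $\Psi_t(K)$. For a sufficiently fine partition $(t_k)$ of $[0,1]$, each map $\Psi_{t_k}\circ\Psi_{t_{k+1}}^{-1}|_B$ lies in $\mathcal U_1$. By (17), some law sends $\Psi_{t_k}(x)$ exactly to $\Psi_{t_{k+1}}(x)$ for all $x\in K$.

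Compress this law into $[t_k,t_{k+1}]$ and concatenate. The resulting flow agrees with $\Psi_t$ on $K$ at the partition times. Between them, the distance is at most $O(\epsilon)$ plus the oscillation of $\Psi_t$ over one interval. Both can be made arbitrarily small. ∎

## VI. Formation Control on Connected Graphs

We now apply Theorem 1 to system (1), with one station on each edge.

The centroid is constant, and we place it at the origin. A configuration is then a linear map $P:\mathbf 1^\perp\to\mathbb R^n$, given by $Pv=\sum_iv_ia_i$. For an edge $e=(i,j)$, let $v_e\in\mathbb R^N$ be the difference of the $i$-th and $j$-th standard basis vectors. Then $Pv_e=a_i-a_j$, and (1) reads

$$\dot P=\sum_eu_eX_e(P),\qquad X_e(P)=Pv_ev_e^{\mathsf T}.\tag{18}$$

We call $P$ *nondegenerate* if it has rank $n$. Under any bounded controls, solutions of (18) exist for all time and keep their rank.

### A. Three kinds of measurement

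**Theorem 9.** *Let $\mathbb G$ be connected and $n\ge2$. In each of the following cases, every isotopy of $M$ is realizable by (1), with each $u_{ij}$ depending only on time and on the stated measurement.*

*(a) Relative positions $a_i-a_j$, with $N\ge n+2$. Here $M$ is the set of nondegenerate configurations.*

*(b) Squared distances $|a_i-a_j|^2$, with $N\ge n+1$. Here $M$ is the set of nondegenerate configurations modulo $O(n)$.*

*(c) Bearings $(a_i-a_j)/|a_i-a_j|$, with $N\ge n+2$. Here $M$ is the set of nondegenerate configurations in which adjacent agents are distinct, modulo positive scaling.*

*For bearings with $N=n+1$, every law instead preserves a fixed volume form on $M$.*

*Proof.* In case (b), the map $P\mapsto P^{\mathsf T}P$ identifies $M$ with the connected manifold of positive semidefinite matrices of rank $n$. In cases (a) and (c), the excluded configurations have codimension at least two, so $M$ is again connected. In all cases the fields and outputs descend analytically to $M$.

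*Controllability.* The matrices $v_ev_e^{\mathsf T}$ generate $\mathfrak{gl}(\mathbf 1^\perp)$. This fact underlies [2], and we include a proof. Suppose that the generated algebra contains $\mathfrak{gl}(S)$ for a subspace $S$. Suppose also that $v_e=u+w$, with $u\in S$ and $w\perp S$ both nonzero. Under brackets with the orthogonal projection onto $S$, the matrix $v_ev_e^{\mathsf T}$ splits into the eigencomponents

$$uw^{\mathsf T},\qquad wu^{\mathsf T},\qquad uu^{\mathsf T}+ww^{\mathsf T},$$

with eigenvalues $1,-1,0$. All three therefore belong to the algebra. With $\mathfrak{gl}(S)$, they generate $\mathfrak{gl}(S+\mathbb Rv_e)$. Now add the edges of a spanning tree one at a time, each adjacent to an earlier one. Since the matrices $PA$ fill the tangent space at any nondegenerate $P$, (C1) follows.

*Observability.* Suppose that $\mathcal O$ does not separate $P$ and $P'$. By analyticity and the preceding paragraph, $Pg$ and $P'g$ have equal outputs for all linear maps $g$ near the identity. The vectors $gv_e$ fill an open set. In case (a), this gives $P=P'$. In case (b), it gives $P^{\mathsf T}P=P'^{\mathsf T}P'$. In case (c), it gives $Pv\wedge P'v=0$ for all $v$. As $P$ has rank at least two, $P'$ is then a multiple of $P$, and the multiple is positive. This proves (C2).

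*Connectivity.* If distinct edges $e$ and $f$ share a vertex, then $X_f(Pv_e)=\pm Pv_f$. At a generic configuration this changes each of the three measurements of $e$. The line graph of $\mathbb G$ is connected, so (C3) holds.

*Compressibility.* We have $X_e(Pv_e)=2Pv_e$. This proves (C4) in cases (a) and (b), and shows that an edge does not change its own bearing.

In case (c), every $P_0$ has a unit vector $w$ in its kernel, because $N-1>n$. The field $P\mapsto Pww^{\mathsf T}$ belongs to the Lie algebra of the inputs and vanishes at $P_0$. Its linear part has trace $n$ and annihilates the radial direction, so its trace on $M$ is also $n$. No volume form near $P_0$ is invariant, and (C4) holds.

If $N=n+1$, each of the two components of the bearing state space is a copy of $SL(n,\mathbb R)$. The input flows are right translations and preserve Haar measure. Since $X_e$ annihilates its own bearing, every closed-loop field has zero divergence. ∎

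### B. Convergence to a target

**Corollary 10.** *In cases (a) and (b), let $q\in M$. There are smooth feedbacks $u_{ij}$, defined for $t\ge0$, bounded by $1$, and depending only on $t$ and the edge's own measurement, under which every solution in $M$ converges to $q$.*

*Proof.* We first construct a smooth family of diffeomorphisms $\Psi_t$, $t\ge0$, with $\Psi_0=\mathrm{id}$ and $\Psi_t(x)\to q$ for every $x$.

Let $\gamma_t$ be a complete negative gradient flow of a proper Morse function that is bounded below. Every trajectory converges exponentially to one of the critical points $z_1,z_2,\dots$. Since $\dim M\ge2$, finitely many points can be moved independently by an isotopy. So there is a smooth family $\Theta_\sigma$, starting at the identity, with $\Theta_\sigma(z_j)\to q$ for every $j$. Indeed, at stage $k$ move the images of $z_1,\dots,z_k$ into the ball of radius $1/(k+1)$ about $q$, keeping the first $k-1$ in the ball of radius $1/k$.

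Choose a smooth $\sigma(t)\to\infty$ with $\sigma(0)=0$. Let it grow so slowly that, on a fixed neighborhood of each $z_j$, the Lipschitz constant of $\Theta_{\sigma(t)}$ is eventually at most $t$. Then $\Psi_t=\Theta_{\sigma(t)}\circ\gamma_t$ has the required property.

Let $K_0\subset K_1\subset\cdots$ be compact sets that exhaust $M$. Suppose that the feedback has been chosen up to time $k$. Its flow $\varphi_k$ is defined on all of $M$, by (18). On $[k,k+1]$, use Theorem 9 to realize $\Psi_t\circ\Psi_k^{-1}$ on $\varphi_k(K_k)$, with tolerance $1/(k+1)$.

Let $x\in K_l$, and put $y=\Psi_l^{-1}(\varphi_l(x))$. Because the realization is exact, $\varphi_k(x)=\Psi_k(y)$ for all integers $k\ge l$. The tolerances tend to zero, so $\varphi_t(x)\to q$. Finally, stretch each unit time interval until the feedback on it is bounded by $1$. ∎

*Remark II.* Corollary 10 asserts convergence, not Lyapunov stability or a rate. Nondegeneracy of the initial configuration is necessary, since the rank is invariant.

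*Remark III.* Periodic laws can prescribe the decay of the quadratic Lyapunov function of [1] at sampling times. In case (a), let $K\subset M$ be compact and star-shaped about $q$. Cut off the field $-(\log2)(p-q)$ outside a neighborhood of $K$, realize its flow on $K$, and repeat the law periodically. Then

$$|p(k)-q|^2=4^{-k}\,|p(0)-q|^2\qquad(p(0)\in K,\ k=0,1,2,\dots).$$

Between sampling times, the solution stays within the chosen tolerance of the straight path to $q$.

## VII. Conclusion

For driftless analytic systems, we have determined when memoryless decentralized feedback realizes every isotopy exactly on compact sets. Beyond controllability, observability and strong connectivity, the only obstruction is an invariant local volume. On $\mathbb R^d$, that obstruction leaves either all volume-preserving or all symplectic isotopies available. For nondegenerate formations of at least $n+2$ agents in dimension $n\ge2$, a connected graph suffices with relative positions, distances or bearings, on the respective state spaces of Theorem 9. Systems with drift, stations without a common clock, and laws of practical complexity are not treated here.

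## References

[1] X. Chen, "Decentralized formation control with a quadratic Lyapunov function," arXiv:1412.6726, 2014.

[2] X. Chen and R. W. Brockett, "Centralized and decentralized formation control with controllable interaction laws," *Proc. 53rd IEEE Conference on Decision and Control*, 2014.

[3] X. Chen, M.-A. Belabbas and T. Başar, "Controllability of formations over time-varying graphs," arXiv:1412.6925.

[4] L. Krick, M. E. Broucke and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control* 82, 2009.

[5] R. Suttner and Z. Sun, "Formation shape control based on distance measurements using Lie bracket approximations," arXiv:1803.01606, 2018.

[6] J. Zhao, Y. Wu and H. Garcia de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[7] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica* 12, 1976.

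[8] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Automat. Control* 26, 1981.

[9] A. A. Agrachev and M. Caponigro, "Controllability on the group of diffeomorphisms," *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26, 2009; see also arXiv:0804.4403.

[10] A. Agrachev and A. Sarychev, "Control on the manifolds of mappings with a view to the deep learning," *J. Dyn. Control Syst.* 28, 2022.

[11] E. Andersén and L. Lempert, "On the group of holomorphic automorphisms of $\mathbb C^n$," *Invent. Math.* 110, 1992.

[12] D. Turaev, "Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps," *Nonlinearity* 16, 2003.

[13] I. M. Singer and S. Sternberg, "The infinite groups of Lie and Cartan, Part I," *J. Analyse Math.* 15, 1965; V. Guillemin, D. Quillen and S. Sternberg, "The classification of the complex primitive infinite pseudogroups," *Proc. Nat. Acad. Sci. USA* 55, 1966.

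[14] M. Gromov, *Partial Differential Relations*, Springer, 1986, §2.3.8.

[15] R. S. Hamilton, "The inverse function theorem of Nash and Moser," *Bull. Amer. Math. Soc.* 7, 1982.

[16] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004, Ch. 5.
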